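\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tran}{{\sf T}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Asynchronous Learning with Self-Selected Participation:\\
The Price of Autonomy under a Steady Activity Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies $K$ agents that learn a common $M$-dimensional model while deciding for themselves, from data they have already seen, when to take part. Their activity is regular only in aggregate: in each of $W$ time windows, the $j$th least active agent participates at least $n_j$ times, and the ranking may change between windows. For federated mean estimation with sub-Gaussian noise and a known profile $(n_j)$, we determine the minimax mean-square deviation (MSD) for every profile up to logarithmic factors. In the worst case over profiles, self-selection multiplies the minimax MSD by $\rho=\max\{1,K/M\}^{1/(2W)}$, up to constants and a factor $\ln(e\rho)$. This loss is therefore bounded exactly when $W$ is at least of order $\ln(K/M)$. For each fixed profile, the loss factor tends to one as $W\to\infty$. With additional coordinated rounds, the upper bounds extend to smooth strongly convex risks over strongly connected graphs.
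\end{abstract}

\section{Introduction and Related Material}

In federated and decentralized learning, agents drop out, return, and work at different speeds. The theory of asynchronous diffusion describes these events through random step-sizes and combination weights \cite{zhao}. Rizk, Yuan and Sayed \cite{rizk} start from the premise that agents choose when to participate and whom to consult. They allow step-sizes and weights to be dependent, state an MSD expression for the federated setting, and read their stability bound as saying that the least active agent limits the network; see also \cite{rizk2}. Other works treat general participation patterns \cite{gu,wangji,even}. The optimal methods for heterogeneous data replace the slowest agent by the harmonic mean of the agents' sample counts \cite{tyurin,ringleader}.

The stochastic guarantees for heterogeneous data in these works treat the schedule as fixed in advance or independent of the samples. An agent that really chooses will look at its data first. It may pause after a run of small losses and work harder after a run of large ones. Such choices bias each agent's average, and the biases of different agents need not cancel. One can avoid them by using only as many samples from each agent as the least active one is sure to supply, but this can cost a factor $K$ in MSD. We ask how much of the harmonic-mean performance survives when the choices are real.

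We assume that the histogram of activity is steady over $W$ windows, while individual agents move freely within it. For federated mean estimation with sub-Gaussian noise and a known profile, the worst-case cost of self-selection is $\max\{1,K/M\}^{1/(2W)}$, up to a factor logarithmic in this same quantity. The cost is thus polynomial in $K/M$ for every fixed $W$, and becomes bounded after logarithmically many windows. The upper bound is attained by a linear estimator whose weights each agent computes from its own counts and the profile. The lower bound holds for all estimators. To the best of our knowledge, this trade-off has not been described before.

The closest earlier work is statistical. The bias of sample means under adaptive sampling is studied in \cite{shin}, and informative sample sizes in \cite{molen}. For general adaptive linear designs, the squared error in one coordinate can grow with the number of parameters \cite{khamaru,lin}. Those lower bounds rely on freely chosen regressors, whereas each sample here concerns one agent. Selection bias in federated learning is corrected through estimated participation probabilities in \cite{morishita}; we use no model of the agents' choices. We borrow several tools. Weights fixed before each sample is seen, and the stick-breaking way of assigning them, come from adaptive inference \cite{deshpande,hadad}. Compensating an agent for missed rounds appears in \cite{fedau,xiang}. Lower bounds that tilt the missingness mechanism appear in \cite{ma}, and our reduction from general risks follows streaming variance reduction \cite{frostig}.

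In what follows, we first describe the network and its federated special case. We then prove the upper and lower bounds on the cost of self-selection. The performance analysis gives the MSD for every profile, its steady-state limit, and the extension to general risks. The third section works through three cases.

\section{Asynchronous Network with Self-Selection}
\subsection{Problem Setup}

A network of $K$ agents seeks
\begin{align}
w^o\eqdef\argmin_{w\in\mathbb{R}^M}J(w),\qquad J(w)\eqdef\frac1K\sum_{k=1}^K J_k(w),\qquad J_k(w)\eqdef\E\,Q_k(w;x_k).
\end{align}
Time is divided into $W$ windows of $B$ iterations. An agent that participates in an iteration draws one sample and reads the messages of any subset of its neighbours. A batch of $T$ local draws counts as one sample, which divides the parameter $\sigma^2$ below by $T$.

Let $x_{k,i,t}$, for $t\le B$, be the sample that agent $k$ receives at its $t$th participation in window $i$. These variables are independent, distributed as $x_k$, and defined whether or not they are drawn. Let $N_{k,i}$ be the number actually drawn.

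\begin{assumption}[\textbf{Self-selection}]\label{as:self}
The agents' decisions may depend on the data distributions, on independent randomness, and on all samples and messages produced so far. They do not depend on samples that have not been drawn. The decision rule is unknown to the learner.\qed
\end{assumption}

\begin{assumption}[\textbf{Activity profile}]\label{as:prof}
There are integers $1\le n_1\le\dots\le n_K\le B$ such that, in every window $i$, the $j$th smallest of $N_{1,i},\dots,N_{K,i}$ is at least $n_j$.\qed
\end{assumption}

\begin{assumption}[\textbf{Risks and gradient noise}]\label{as:risk}
The risk $J$ is $\nu$-strongly convex and the gradients $\nabla Q_k(\cdot;x)$ are $\delta$-Lipschitz. The noise $s_k=\nabla Q_k(w^o;x_k)-\nabla J_k(w^o)$ has covariance $R_k$ and is sub-Gaussian with parameter $\sigma$, namely, $\E\exp(u^\tran s_k)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb{R}^M$.\qed
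\end{assumption}

The ratios $n_j/B$ take the place of the sorted participation probabilities in \cite{rizk}. Throughout, $c$ and $C$ denote positive universal constants, and
\begin{align}
S\eqdef\sum_{j=1}^K\frac1{n_j},\qquad \rho\eqdef\max\{1,K/M\}^{1/(2W)}.
\end{align}
Note that $j/n_j\le S$ for every $j$.

\medskip
\noindent{\bf Federated mean estimation}. Let $Q_k(w;x)=\frac12\|w-x\|^2$ and $\theta_k=\E x_k$, so that $w^o=\frac1K\sum_k\theta_k$. A server knows the profile and sees every drawn sample, together with who drew it and when. Define
\begin{align}
\MSD^\star\eqdef\inf_{\widehat w}\ \sup\ \E\|\widehat w-w^o\|^2,
\end{align}
where the supremum is over all distributions and decision rules that satisfy the three assumptions. Everything before Theorem~\ref{th:net} concerns this problem. The benchmark is
\begin{align}
\MSD_0\eqdef\frac{M\sigma^2S}{K^2W},
\end{align}
which is the exact minimax value when the schedule is independent of the samples. Indeed, the average of the agents' sample means then has MSD at most $M\sigma^2K^{-2}\,\E\sum_k(\sum_iN_{k,i})^{-1}$, and convexity gives
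\[
\sum_k\Big(\sum_iN_{k,i}\Big)^{-1}\le\frac1{W^2}\sum_{i,k}\frac1{N_{k,i}}\le\frac SW .
\]
Conversely, for $N_{k,i}=n_k$ and Gaussian data, the Bayes risk under an increasingly wide Gaussian prior tends to $\MSD_0$. In particular,
\begin{align}\label{eq:trivial}
\MSD^\star\ge\MSD_0 .
\end{align}
We call $\MSD^\star/\MSD_0$ the \emph{price of autonomy}.

\subsection{Achievability Analysis}

Our estimators have the form $\frac1K\sum\omega_{k,i,t}\,x_{k,i,t}$, where the sum runs over drawn samples and the weights of each agent add up to one. A weight is \emph{predictable} if it is fixed before its sample is drawn. For predictable weights, orthogonality of martingale differences gives
\begin{align}\label{eq:mart}
\E\Big\|\sum\omega_{k,i,t}(x_{k,i,t}-\theta_k)\Big\|^2\le M\sigma^2\,\E\sum\omega_{k,i,t}^2 .
\end{align}
The difficulty is that an agent may slow down before its predictable weights have added up to one.

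We address it with a \emph{quota scheme}, which runs over consecutive windows. Each agent starts with a debt of one. At the start of a window, each unsettled agent is assigned an integer quota $m\ge1$, based on earlier counts. If its debt is then $d$, each of its first $m$ samples in the window receives weight $d/m$, and these weights are deducted from the debt. An agent that meets a quota is \emph{settled}. Quotas are only bookkeeping, and agents need not obey them.

Agents that miss the first quota are divided into classes $g=0,1,\dots$. The scheme comes with deterministic numbers $h_g$ and $j_g\le K$ such that every member of class $g$ draws at least $h_g\ge1$ samples in the scheme's first window, and at most $j_g$ members remain unsettled at the end. The remaining debt of such a member is spread evenly over those first $h_g$ samples. Thus
\begin{align}
K(\widehat w-w^o)=a+b,
\end{align}
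where $a$ is the martingale in \eqref{eq:mart} and $b$ is the noise multiplied by the remaining debts.

\begin{lemma}[\textbf{Selection error}]\label{lem:sel}
Under Assumptions \ref{as:self}--\ref{as:risk}, and with $0\ln(eK/0)=0$,
\begin{align}
\E\|b\|^2\le4\sigma^2\Big(\sum_g\frac{j_g}{h_g}\Big)\Big(M+\sum_gj_g\ln\frac{eK}{j_g}\Big).
\end{align}
The contribution of a single class obeys the same bound with the sums restricted to that class.
\end{lemma}
\begin{proof}
Let $\xi_{k,g}$ be the average of the first $h_g$ samples of agent $k$ in the scheme's first window, drawn or not, minus $\theta_k$. Debts lie in $[0,1]$. By convexity, $\|b\|$ is at most the largest norm of
\[
X=\sum_g\sum_{k\in A_g}\xi_{k,g}
\]
over disjoint sets $A_g$ with $|A_g|\le j_g$. There are at most $\prod_g(eK/j_g)^{j_g}$ such families.

For a fixed family, $X$ is sub-Gaussian with parameter $\tau$, where $\tau^2=\sigma^2\sum_gj_g/h_g$. With an independent standard Gaussian vector $z$,
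\[
\E\exp\frac{\|X\|^2}{4\tau^2}=\E\exp\frac{z^\tran X}{\sqrt2\,\tau}\le\E\exp\frac{\|z\|^2}{4}=2^{M/2}.
\]
Summing over the families and applying Jensen's inequality proves the claim.
\end{proof}

We now choose quotas that shrink the unsettled set by a factor of order $\rho$ in every window. Classes whose first window was poor receive smaller quotas, so that fewer of their members remain. We then average copies of the scheme started in successive windows, whose weights turn out to be nearly orthogonal.

\begin{theorem}[\textbf{Upper bound on the price of autonomy}]\label{th:up}
For federated mean estimation under Assumptions \ref{as:self}--\ref{as:risk}, every profile satisfies
\begin{align}
\MSD^\star\le C\rho\ln(e\rho)\,\MSD_0 .
\end{align}
The bound is attained by a linear estimator in which the weights of an agent depend only on its own counts, the profile, $M$ and $W$.
\end{theorem}
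\begin{proof}
\emph{Parameters.} Let $G=\lceil W/(2\ln(e\rho))\rceil$ and $V=W-G+1$. Then $V\ge W/2$ and $\rho^{W-V}\le e^{W/2}\le e^V$, so $(e\rho)^V\ge\rho^W$. Let $r$ be the smallest odd power of two with $r\ge8e\rho$. Then
\begin{align}\label{eq:r}
r\le32e\rho,\qquad r^{2V}\ge64^VK/M .
\end{align}
Let $p$ be the power of two with $V\le p<2V$, and put $D=2^p\le4^V$. Define the levels
\[
y_{g,v}=Kr^{-v}D^{-g},\qquad g\ge0,\quad 1\le v\le V .
\]
These are \emph{distinct} numbers of the form $K2^{-\ell}$. Indeed, $\log_2r$ is coprime to $p$, so $y_{g,v}=y_{g',v'}$ forces $p$ to divide $v-v'$, and hence $v=v'$.

For $0<y\le K$, write $n(y)=n_{\lceil y\rceil}$. By Assumption \ref{as:prof}, fewer than $y$ agents draw fewer than $n(y)$ samples in any window. Since $y/n(y)\le2\int_{y/2}^y dz/n(z)$, distinctness gives
\begin{align}\label{eq:levels}
\sum_{g,v}\frac{y_{g,v}}{n(y_{g,v})}\le2S .
\end{align}

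\emph{The scheme.} One copy uses $V$ consecutive windows, called stages. At stage $1$, all agents have quota $n(y_{0,1})$. An agent that misses it with count $N$ joins the class $g$ for which $n(y_{g+1,1})\le N<n(y_{g,1})$. Such a class exists because $N\ge n_1$. At stage $v\ge2$, the unsettled members of class $g$ have quota $n(y_{g,v})$.

Fewer than $y_{g,v}$ members of class $g$ remain after stage $v$. Consequently, the quota belonging to a level $y$ is assigned to at most $ry$ agents, and we may take $h_g=n(y_{g+1,1})$ and $j_g=y_{g,V}$. The estimator is the average of $G$ copies, started in windows $1,\dots,G$.

\emph{Predictable part.} In a given window, different copies are at different stages, so each level is used at most once. The weights belonging to level $y$ are at most $1/n(y)$, and are supported on the first $n(y)$ samples of at most $ry$ agents. For levels $y'\le y$, the inner product of the two weight arrays is therefore at most $ry'/n(y)$. The levels $y'\le y$ add up to at most $2y$, and each level is used in at most $G$ windows. By \eqref{eq:levels}, the averaged predictable weights satisfy
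\begin{align}\label{eq:pred}
\sum\omega^2\le\frac1{G^2}\cdot G\sum_y\frac{4ry}{n(y)}\le\frac{8rS}{G}\le\frac{16\,rS\ln(e\rho)}{W}.
\end{align}

\emph{Remaining debts.} We have $j_g=Dr^{1-V}y_{g+1,1}$, so \eqref{eq:levels} gives $\sum_gj_g/h_g\le2Dr^{1-V}S$. The function $j\ln(eK/j)$ increases on $(0,K]$, and $j_g\le2^{-g}Kr^{-V}$. Hence
\[
\sum_gj_g\ln\frac{eK}{j_g}\le Kr^{-V}\sum_{g\ge0}2^{-g}\big(\ln(er^V)+g\ln2\big)\le4Kr^{-V}V\ln(er).
\]
By Lemma \ref{lem:sel} and \eqref{eq:r}, each copy satisfies
\[
\E\|b\|^2\le8\sigma^2rS\Big(MDr^{-V}+4VDKr^{-2V}\ln(er)\Big)\le16M\sigma^2rS\,2^{-V}\ln(er).
\]
By convexity, so does the average of the copies. Finally, $2^{-V}\le1/(2V)\le1/W$. Combining this with \eqref{eq:mart}, \eqref{eq:pred} and $r\le32e\rho$ completes the proof.
\end{proof}

\subsection{Converse Analysis}

For the converse, we let a shrinking set of agents remain slow while they carry a common bias. Fresh samples from these agents would normally expose the bias. Each new round of selection is tuned to conceal it again, and to leave almost none of it on the agents that speed up.

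A \emph{group} consists of $\lambda_0$ agents, positive numbers $\lambda_1,\dots,\lambda_W$ with $\lambda_i\le\lambda_{i-1}/2$, and integers $1\le m_1,\dots,m_W\le n_K$. Here $\lambda_i$ will be the expected number of slow members in window $i$, and $m_i$ their count. The value of the group is
\begin{align}
\Delta\eqdef\min\Big\{\frac{\lambda_W^2}{\sum_im_i},\ \frac{M}{\sum_im_i/\lambda_{i-1}}\Big\}.
\end{align}

\begin{lemma}[\textbf{Concealed bias}]\label{lem:hide}
Consider disjoint groups whose numbers $1/\lambda_W$ add up to at most $1/32$. Suppose that the profile is met in window $i$ whenever at most $\frac32\lambda_i$ members of each group draw that group's $m_i$ samples and all other agents draw $n_K$. Then
\begin{align}
\MSD^\star\ge\frac{\sigma^2}{2304K^2}\sum_{\rm groups}\Delta .
\end{align}
\end{lemma}
\begin{proof}
By scaling, take $\sigma=1$ and $x_k\sim\mathcal N(\theta_k,I)$. We put a prior on the means and the decision rule, and bound the Bayes risk. Agents outside the groups have $\theta_k=0$ and always draw $n_K$ samples. Different groups are constructed independently, as follows.

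\emph{Prior.} Let $s^2=1/\sum_im_i$. Draw a direction $u$ uniformly from $\{\pm M^{-1/2}\}^M$, and independent means $\theta_k\sim\mathcal N(0,s^2I)$. Fix a member and drop its index. Let $Y_i$ collect its first $m_\ell$ samples in each window $\ell\le i$, and let
\[
Z_i=\theta-\E[\theta\mid Y_i].
\]
Then $Z_i\sim\mathcal N(0,v_iI)$ is independent of $Y_i$, where $1/v_i=s^{-2}+m_1+\dots+m_i$. In particular, $v_W=s^2/2$. For $i\ge2$, the difference $Z_{i-1}-Z_i$ has covariance $(v_{i-1}-v_i)I$, and $v_{i-1}-v_i\le m_is^4$. Put $\phi_0=0$ and $\phi_i=\sin(u^\tran Z_i/s)$. For every $u$,
\begin{align}\label{eq:phi}
\E[\phi_i\mid Y_i]=0,\qquad\E(\phi_{i-1}-\phi_i)^2\le m_is^2\quad(i\ge2),
\end{align}
where the first identity also holds for $i=1$.

\emph{Decision rule.} Let $\varepsilon=\sqrt\Delta/(4s)\le\lambda_W/4$ and
\[
F_i=(\lambda_i+\varepsilon\phi_i)/\lambda_0 .
\]
Then $1=F_0>F_1>\dots>F_W>0$. The member holds an independent uniform variable $U\in[0,1]$, and is \emph{slow} in window $i$ if $U\le F_i$. It participates from the start of each window. It stops after $m_i$ samples if it is slow, and after $n_K$ samples otherwise. There is one safeguard: if more than $\frac32\lambda_i$ members are slow, then all members draw $n_K$ samples in that window. For every value of $u$ and the means, this rule satisfies Assumptions \ref{as:self} and \ref{as:prof}.

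The number $X_i$ of slow members is binomial with mean $\lambda_i$. Let $\mathcal E$ be the event that $|X_i-\lambda_i|\le\lambda_i/2$ in all groups and windows. Chebyshev's inequality gives
\[
\mathbb P(\mathcal E^c)\le\sum_{\rm groups}\sum_i\frac4{\lambda_i}\le\sum_{\rm groups}\frac8{\lambda_W}\le\frac14 .
\]

\emph{Information.} We give the server additional knowledge. If a member first ceases to be slow in window $i$, we reveal $i$, its mean, and all its samples, drawn or not. If it is slow throughout, we reveal this fact and $Y_W$. Let $O$ collect these observations and the samples of agents outside the groups. The event $\mathcal E$ is determined by $O$, and on $\mathcal E$ so is everything the server actually sees.

Compare the law of one member's observation given $u$ with its law for $\varepsilon=0$, which does not depend on $u$. If the member ceases to be slow in window $i$, the likelihood ratio is
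\[
1+\varepsilon\,\frac{\phi_{i-1}-\phi_i}{\lambda_{i-1}-\lambda_i}.
\]
If it is slow throughout, the ratio is $1$ by \eqref{eq:phi}. Members are independent given $u$, and relative entropy is at most the $\chi^2$ divergence. The mutual information therefore satisfies
\begin{align*}
\mathsf I(u;O)&\le\varepsilon^2\sum_{i=1}^W\frac{\E(\phi_{i-1}-\phi_i)^2}{\lambda_{i-1}-\lambda_i}
\le2\varepsilon^2\Big(\frac1{\lambda_0}+s^2\sum_{i\ge2}\frac{m_i}{\lambda_{i-1}}\Big)
\le4\varepsilon^2s^2\sum_{i=1}^W\frac{m_i}{\lambda_{i-1}}\le\frac M4 .
\end{align*}
The third inequality uses $1/\lambda_0=s^2\sum_im_i/\lambda_0$. The coordinates of $u$ are independent, so Pinsker's inequality, applied to each of them, gives $\mathsf I(u;O)\ge\frac M2\E\|\E[u\mid O]\|^2$. Writing $\Var$ for the trace of the covariance, we obtain $\E\Var(u\mid O)\ge1/2$. Since $\Var(u\mid O)\le1$,
\begin{align}\label{eq:varu}
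\E\big[1_{\mathcal E}\Var(u\mid O)\big]\ge1/4 .
\end{align}

\emph{Risk.} Condition on $O$ and $u$. For a member that is slow throughout, $Z_W$ has density $1+\varepsilon\phi_W/\lambda_W$ with respect to $\mathcal N(0,s^2I/2)$. Gaussian integration by parts shows that its mean is $\beta u$, where
\[
\beta=\frac{\varepsilon s\,e^{-1/4}}{2\lambda_W}\ge\frac{\sqrt\Delta}{12\lambda_W}.
\]
The conditional mean of the group's sum of means is thus a function of $O$ plus $X_W\beta u$. On $\mathcal E$ we have $X_W\beta\ge\sqrt\Delta/24$. The groups remain independent given $O$. By the law of total variance and \eqref{eq:varu}, every estimator satisfies
\[
K^2\,\E\|\widehat w-w^o\|^2\ge\E\Big[1_{\mathcal E}\Var\Big(\sum_k\theta_k\Bigm|O\Big)\Big]\ge\sum_{\rm groups}\frac{\Delta}{24^2}\cdot\frac14 .\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Lower bound on the price of autonomy}]\label{th:low}
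For federated mean estimation and all $K,M,W$, there is a profile such that, for every $B\ge n_K$,
\begin{align}
\MSD^\star\ge\frac{c\rho}{\min\{W,\ln(e\rho)\}}\,\MSD_0 .
\end{align}
For the linear profile $n_j=\lceil j/M\rceil$, it holds that $\MSD^\star\ge c\rho\ln^{-2}(e\rho)\,\MSD_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:trivial}, we may assume $\rho\ge256$. Let $r=2\lfloor\rho/4\rfloor$, so that $r\ge128$ and $\rho/4\le r\le\rho/2$. Let $G=\lceil W/\ln\rho\rceil$. For $g=0,\dots,G-1$, form a group with
\[
\lambda_i=\tfrac12Mr^{2W+g-i},\qquad m_i=r^{2W+g-i}.
\]
The groups use at most $Mr^{2W+G-1}\le4^{-W}e^WK\le K$ agents, and $m_i<K/M$. Their numbers $1/\lambda_W$ add up to at most $4/r\le1/32$. Since $m_i/\lambda_{i-1}=2/(Mr)$ and $\sum_im_i\le2m_1$, each group has
\[
\Delta\ge\min\Big\{\frac{M^2r}8,\frac{M^2r}{2W}\Big\}\ge\frac{M^2r}{8W}.
\]

Take either the linear profile or the staircase profile $n_j=\min\{r^\ell:\ell\ge0,\ j\le Mr^\ell\}$, where $\ell$ is an integer. Both satisfy $n_K\ge K/M$, and both have $n_j\le r^\ell$ whenever $j\le Mr^\ell$. In a given window, different groups have different values of $m_i$. In the situation of Lemma \ref{lem:hide}, the number of agents with count at most $r^\ell<n_K$ is therefore at most $\frac34M\sum_{\ell'\le\ell}r^{\ell'}\le Mr^\ell$. Hence the profile is met, and
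\[
K^2\MSD^\star\ge c\,\sigma^2M^2\rho\,\frac GW,\qquad\frac GW\ge\frac1{\min\{W,\ln\rho\}}.
\]
Since $\log_r\rho\le4/3$, the staircase has at most $4W$ steps. Each contributes at most $M$ to $S$, so $K^2\MSD_0\le4\sigma^2M^2$. For the linear profile, $S\le M(1+\ln\lceil K/M\rceil)\le3MW\ln\rho$. Both claims follow.
\end{proof}

Together, Theorems \ref{th:up} and \ref{th:low} give
\begin{align}\label{eq:price}
\frac{c\rho}{\ln(e\rho)}\ \le\ \sup_{\text{profiles},\,B}\frac{\MSD^\star}{\MSD_0}\ \le\ C\rho\ln(e\rho).
\end{align}
Along any sequence of problems, the worst-case price stays bounded if and only if $\ln\max\{1,K/M\}=O(W)$. The agents in the lower bound report every sample truthfully. Apart from the safeguard, each uses only its own mean, its own past samples, private randomness, and a common direction.

\subsection{Performance Analysis}

The two lemmas also give an MSD expression for an arbitrary profile. Define
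\begin{align}\label{eq:Lambda}
\Lambda\eqdef\max_{K=K_0\ge K_1\ge\dots\ge K_W\ge1}\ \min\Big\{\frac{K_0}{n_{K_1}},\ \frac{K_1}{n_{K_2}},\ \dots,\ \frac{K_{W-1}}{n_{K_W}},\ \frac{K_W^2}{Mn_{K_1}}\Big\},
\end{align}
where the $K_i$ are integers. The first $W$ ratios measure how much bias each window can conceal. The last measures how much the final slow set can carry.

\begin{theorem}[\textbf{MSD for every profile}]\label{th:all}
For federated mean estimation under Assumptions \ref{as:self}--\ref{as:risk},
\begin{align}
c\,\frac{M\sigma^2(S+\Lambda)}{K^2W}\ \le\ \MSD^\star\ \le\ C\ln^4(eK)\,\frac{M\sigma^2(S+\Lambda)}{K^2W}.
\end{align}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take a maximizing sequence in \eqref{eq:Lambda}. If $K_i>K_{i-1}/2$ for some $i$, or if $K_W<64$, then $j/n_j\le S$ gives $\Lambda\le64S$, and \eqref{eq:trivial} suffices. Otherwise, apply Lemma \ref{lem:hide} to one group with $\lambda_0=K$, and with $\lambda_i=K_i/2$ and $m_i=n_{K_i}$ for $i\ge1$. At most $K_i$ agents draw only $m_i$ samples, so the profile is met. Moreover, $\Delta\ge M\Lambda/(4W)$. Combine this with \eqref{eq:trivial}.

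\emph{Upper bound.} If $W>\ln(eK)$, then $\rho\le\sqrt e$ and Theorem \ref{th:up} suffices. Assume $W\le\ln(eK)$. Put $A=2(S+\Lambda)$ and
\[
\psi(y)=\#\{j:n_j<y/A\}.
\]
Assigning quota $\lceil y/A\rceil$ to at most $y$ agents adds at most $A$ to $\sum\omega^2$, and leaves at most $\psi(y)$ of them unsettled. If $\psi(y)\ge1$, then
\begin{align}\label{eq:psi}
y/n_{\psi(y)}>A>\Lambda,\qquad\psi(y)\le Sn_{\psi(y)}\le y .
\end{align}

Use $y=K$ in window $1$. Rank the agents that miss this quota by increasing count. For $2^g\le\psi(K)$, let class $g$ contain those with ranks in $[2^g,2^{g+1})$. For this class, put $K_1=2^g$ and $K_i=\psi(K_{i-1})$ for $i\ge2$, and use $y=K_{i-1}$ in window $i$. We may then take $h_g=n_{K_1}$ and $j_g=K_W$.

If $K_W\ge1$, then \eqref{eq:psi} and $K_1\le\psi(K)$ show that this sequence is admissible in \eqref{eq:Lambda} and that its first $W$ ratios exceed $\Lambda$. Hence $K_W^2\le M\Lambda n_{K_1}$. By Lemma \ref{lem:sel}, the contribution of the class to $b$ has second moment at most $4M\sigma^2(S+\Lambda\ln(eK))$.

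There are at most $1+\log_2K$ classes. Therefore $\E\|b\|^2\le CM\sigma^2A\ln^3(eK)$ and $\E\|a\|^2\le CM\sigma^2AW\ln(eK)$. Since $W\le\ln(eK)$, the claim follows.
\end{proof}

We turn to the steady state, where the profile is fixed and $W$ grows. Here neither a constant factor nor knowledge of the profile is needed.

\begin{theorem}[\textbf{Steady-state MSD}]\label{th:steady}
For federated mean estimation under Assumptions \ref{as:self}--\ref{as:risk}, with $K$, $M$ and the profile fixed,
\begin{align}
\lim_{W\to\infty}W\,\MSD^\star=\frac{M\sigma^2}{K^2}\sum_{j=1}^K\frac1{n_j}.
\end{align}
The limit is attained by predictable weights that depend only on $W$ and the agent's own counts.
\end{theorem}
\begin{proof}
For large $W$, let $\eta=W^{-1/3}$, $\alpha=\eta/(2-\eta)$ and $W'=W-\lceil\sqrt W\rceil$. An agent's debt starts at zero and grows by $1/W'$ at the start of each of the first $W'$ windows. Each sample receives $\eta$ times the current debt as its weight, which is then deducted. As an exception, the first sample in window $W$ receives the entire remaining debt. The weights are predictable and add up to one.

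Fix agent $k$. Let $d_i$ be its debt just after the increase in window $i$, and let $\Omega_k$ be the sum of its squared weights before window $W$. A payment $\omega$ lowers the squared debt by $\omega^2/\alpha$, while the increase in window $i$ raises it by at most $2d_i/W'$. With $\gamma_i=1-(1-\eta)^{2N_{k,i}}$, it follows that
\[
\alpha\sum_{i\le W'}\gamma_id_i^2\ \le\ \Omega_k\ \le\ \frac{2\alpha}{W'}\sum_{i\le W'}d_i .
\]
Since $(1-\eta)^{-1}\ge1+2\alpha$, we have $1/\gamma_i\le1+1/(4\alpha N_{k,i})$. The Cauchy--Schwarz inequality now gives
\[
\Omega_k\le\frac{4\alpha}{W'^2}\sum_{i\le W'}\frac1{\gamma_i}\le\frac1{W'^2}\sum_{i\le W'}\Big(\frac1{N_{k,i}}+4\alpha\Big).
\]
The last payment is at most $(1-\eta)^{W-W'}$. Summing over the agents, we obtain on every sample path
\begin{align}\label{eq:steady}
\sum\omega^2\le\frac{S+4\alpha K}{W'}+Ke^{-2W^{1/6}}=(1+o(1))\frac SW .
\end{align}
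The result follows from \eqref{eq:mart} and \eqref{eq:trivial}.
\end{proof}

Finally, we carry the upper bounds over to general risks on a strongly connected graph. In a \emph{round}, every agent uses one fresh sample, and the network then averages one vector per agent exactly. It does so by relaying partial sums along a spanning tree to a root, and the result back along another. A round ends provided every agent keeps returning and eventually reads each neighbour. Self-selected neighbour subsampling affects only its duration. If every link is read at least once per window, a round takes at most $2K$ windows.

\begin{theorem}[\textbf{General risks over networks}]\label{th:net}
Let Assumptions \ref{as:self}--\ref{as:risk} hold on a strongly connected graph. Take the estimator of Theorem \ref{th:up} or \ref{th:steady}, and write its MSD bound as $\sigma^2\Gamma$. If $L$ rounds precede the $W$ windows and $L+1$ rounds follow them, all agents can compute a model $\widehat w$ with
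\begin{align}\label{eq:net}
\big(\E\|\widehat w-w^o\|^2\big)^{1/2}\le\frac{\sqrt\Gamma}{\nu}\big(\sigma+O(L^{-1/2})\big)+O(L^{-1}).
\end{align}
The implied constants depend only on $M,\sigma,\nu,\delta$ and $\|w^o\|$. Suppose further that $\nabla J$ is differentiable at $w^o$ with derivative $H$. For a fixed problem and profile, the weights of Theorem \ref{th:steady} and $L=\lceil W^{2/3}\rceil$ give
\begin{align}\label{eq:closed}
\limsup_{W\to\infty}W\,\E\|\widehat w-w^o\|^2\le\frac S{K^2}\max_k\mathrm{Tr}(H^{-1}R_kH^{-1}).
\end{align}
\end{theorem}
\begin{proof}
We first recall a standard estimate. Let $F$ be $\nu$-strongly convex with minimizer $w^*$. Suppose its unbiased stochastic gradients are $\delta$-Lipschitz and have second moment at most $v^2$ at $w^*$. With $t_0=4\delta^2/\nu^2$ and step-sizes $\mu_t=2/(\nu(t+t_0))$, the mean-square errors of stochastic gradient descent satisfy $e_{t+1}\le(1-\mu_t\nu)e_t+2\mu_t^2v^2$. By induction,
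\begin{align}\label{eq:sgd}
e_t\le\max\{t_0e_0,\ 8v^2/\nu^2\}/(t+t_0).
\end{align}

The opening rounds run this recursion on $J$ from zero, and produce a point $w'$ with $\E\|w'-w^o\|^2=O(1/L)$. During the windows, the agents evaluate their gradients at $w'$ and apply the chosen weights. One further round forms the estimate $\widehat g=\nabla J(w')+\epsilon$.

Given the opening rounds, the noise at $w'$ is $s_k$ plus a centred vector of norm at most $2\delta\|w'-w^o\|$. It is thus sub-Gaussian with parameter $\sigma+2\delta\|w'-w^o\|$. The weights do not use $\sigma$, and their analysis is unchanged when decisions depend on the raw samples behind the gradients. Hence
\[
(\E\|\epsilon\|^2)^{1/2}\le\sqrt\Gamma\,\big(\sigma+O(L^{-1/2})\big).
\]

The last $L$ rounds start from $w'$ and use the stochastic gradient
\[
\widehat g+\frac1K\sum_k\big(\nabla Q_k(w;x_k)-\nabla Q_k(w';x_k)\big).
\]
Given the past, it is unbiased for the gradient of $F(w)=J(w)+\epsilon^\tran w$. The minimizer of $F$ satisfies $\|w^*-w^o\|\le\|\epsilon\|/\nu$, and we may take $v=\delta\|w^*-w'\|$. By \eqref{eq:sgd},
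\[
\E\|\widehat w-w^*\|^2\le\frac{8\delta^2}{\nu^2L}\,\E\|w^*-w'\|^2 .
\]
The triangle inequality yields \eqref{eq:net}.

For \eqref{eq:closed}, let $\epsilon_0$ be the part of $\epsilon$ produced by the noises $s_k$. Then $\E\|\epsilon-\epsilon_0\|^2$ and $\E\|\widehat w-w^*\|^2$ are both $o(1/W)$. The map $\epsilon\mapsto w^*$ is Lipschitz and has derivative $-H^{-1}$ at zero. By \eqref{eq:steady} and predictability, $\sqrt W\epsilon_0$ is sub-Gaussian uniformly in $W$. Therefore $\E\|\widehat w-w^o+H^{-1}\epsilon_0\|^2=o(1/W)$. Martingale orthogonality and \eqref{eq:steady} bound $\E\|H^{-1}\epsilon_0\|^2$ as claimed.
\end{proof}

In the steady state, if every link is read in each window, the additional rounds occupy only $O(KW^{2/3})=o(W)$ windows.

\section{Illustrative Cases}

We examine three cases of federated mean estimation analytically.

\medskip
\noindent{\bf Case 1: sample means.} The estimator that is optimal for data-independent schedules can lose its entire speedup, however large $W$ is. Let $M=1$, $n_j=n$ and $B=2n$, with $W$ even and Gaussian noise. Each agent participates $n$ times per window. It doubles this number in the last $W/2$ windows if its noise sum $\Sigma$ over the first $W/2$ windows is negative. Its sample mean then has bias
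\[
\E\max\{\Sigma,0\}\Big(\frac1{Wn}-\frac2{3Wn}\Big)=\frac{\sigma}{6\sqrt{\pi Wn}} .
\]
All agents share this bias, so the average of their sample means has MSD at least $\frac K{36\pi}\MSD_0$.

\medskip
\noindent{\bf Case 2: evenly spread activity.} Let $M=1$ and $n_j=j$, and fix $W$. Using only the $n_1$ guaranteed samples per agent and window gives an MSD of order $\sigma^2K^{-1}$. Data-independent schedules allow $\sigma^2K^{-2}\ln K$. By Theorems \ref{th:up} and \ref{th:low}, the optimum under self-selection is $\sigma^2K^{-2+1/(2W)}$, up to logarithmic factors. Neither the least active agent nor the harmonic mean gives the correct exponent.

\medskip
\noindent{\bf Case 3: agents that look ahead.} The benefit of many windows rests on the freshness of the samples. Suppose agents may inspect samples before drawing them. With Gaussian data, the averages $\frac1W\sum_ix_{k,i,t}$ form a single window of samples with variance $\sigma^2/W$. The agents can run the one-window rule of Theorem \ref{th:low} on these averages in advance, and use the resulting counts in every window. The deviations from the averages carry no information. The worst-case price is then at least $c\sqrt{K/M}$ for every $W$.

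\section{Conclusion}

This study replaced the coin flips of asynchronous learning by decisions that depend on past data. For federated mean estimation with sub-Gaussian noise and a known activity profile that holds in each of $W$ windows, the worst-case price of this autonomy is $\max\{1,K/M\}^{1/(2W)}$, up to the logarithmic factor in \eqref{eq:price}. The price is bounded once $W$ is of order $\ln(K/M)$, and tends to one in the steady state.

Several questions remain. The logarithmic gaps in \eqref{eq:price} and Theorem \ref{th:all} are open, as is adaptation to an unknown profile when $W$ is small. For general risks we proved upper bounds only, using coordinated rounds. We have not shown that a constant step-size diffusion recursion attains them.

\end{document}
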